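# EXACT FORMULATIONS BELOW THE MEET-IN-THE-MIDDLE BOUND FOR KNAPSACK POLYTOPES WITH SPECIAL ORDERED SETS OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Every zero-one knapsack polytope in $n$ variables is shown to have an exact extended formulation with $O(2^{(1/2-\delta)n})$ inequalities, where $\delta>0$ is a very small absolute constant. The meet-in-the-middle formulation is therefore not of optimal size. The same holds with special ordered sets of bounded size, the saving depending on that size. Both results follow from a theorem on arbitrary zero-one polytopes: for fixed $\rho>0$ and large $n$, such a polytope in $\mathbb R^n$ with at least $2^{\rho n}$ vertices has a formulation with exponentially fewer inequalities than vertices. These are existence results; no fast construction is claimed.

**Key words:** knapsack polytope, special ordered sets, extended formulations, zero-one polytopes, sumsets.

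## INTRODUCTION

We study the constraint set

$$
\text{(KS)}\qquad
\begin{aligned}
&\sum_{i=1}^k\sum_{j\in K_i}a_jx_j\le a_0,\\
&\sum_{j\in K_i}x_j\le 1\quad (i=1,\dots,k),\qquad x\in\{0,1\}^n,
\end{aligned}
$$

where $K_1,\dots,K_k$ partition $\{1,\dots,n\}$ and the $a_j$ are real numbers of either sign. Let $P$ be the convex hull of its solutions. Let $N=\prod_i(|K_i|+1)$ be the number of zero-one vectors allowed by the special ordered sets alone. When all the sets are singletons, $P$ is an ordinary knapsack polytope and $N=2^n$.

Johnson and Padberg [6], in seeking a minimal linear description of $P$, found that lifting the facets of ordinary knapsack polytopes does not yield all of its facets. We ask how many inequalities a complete description needs when auxiliary variables are allowed. This number is the extension complexity $\operatorname{xc}(P)$.

For the ordinary knapsack polytope, the worst-case lower bound $2^{\Omega(\sqrt n)}$ of Pokutta and Van Vyve [12] was raised to $2^{\Omega(n/\log n)}$ by the work in [3], and to $2^{\Omega(n)}$ by Pelleriti and Pokutta [9]. In the other direction, the meet-in-the-middle method of Horowitz and Sahni [4] gives a network formulation with $O(2^{n/2})$ arcs. We know of no earlier formulation with a smaller exponent for arbitrary coefficients. Randomized algorithms for subset sum have recently passed $2^{n/2}$, see [19], but they do not supply one polyhedron that serves all objective functions.

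**Theorem A:** *There is an absolute constant $c$ such that, if $|K_i|\le m$ for all $i$, then*
$$\operatorname{xc}(P)=O(N^{1/2-\delta}),\qquad \delta=(2m)^{-c},$$
*where the implied constant depends only on $m$. In particular, every ordinary zero-one knapsack polytope has extension complexity $O(2^{(1/2-\delta)n})$ with $\delta=2^{-c}$.*

The difficult case is a knapsack equation with about $2^{n/2}$ solutions, in which each half of a solution determines the other. There the meet-in-the-middle formulation merely lists the vertices. We show that an exponentially long list of zero-one vertices can always be improved upon.

**Theorem B:** *There is an absolute constant $c$ such that, for $0<\rho\le 1/2$ and $n\ge n_0(\rho)$, every $X\subseteq\{0,1\}^n$ satisfies*
$$\operatorname{xc}(\operatorname{conv}X)\le 2^{-\rho^c n}|X|+2^{\rho n}.$$

Thus every zero-one polytope in $\mathbb R^n$ has extension complexity $O((2-\delta')^n)$ for an absolute $\delta'>0$. The best general upper bound previously known to us is $O(2^n/n)$, see [17]. Rothvoß [13] showed that $2^{n/2-o(n)}$ inequalities can be necessary. Hrubeš and Talebanfard [5] obtained size $O(2^{n/2})$ for the weaker task of separating $X$ from the other zero-one points. Formulations smaller than the vertex list were found by Shitov [16] for polygons and by Kwan, Sauermann and Zhao [7] for random polytopes of fixed dimension.

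Section 1 gives two constructions. The first was suggested by [5], and the second uses the idea, found in [7] and [16], of sharing factors among groups of vertices. Section 2 shows, by counting sums of zero-one points, that these constructions reach all valid inequalities, which proves Theorem B. Section 3 derives Theorem A. Logarithms are to base 2 unless written $\ln$.

## 1. TWO CONSTRUCTIONS

Let $X\subset\mathbb R^n$ be finite. An affine function $f$ is *valid* for $X$ if $f\ge0$ on $X$. We write $\operatorname{osc}(f,X)=\max_Xf-\min_Xf$. A family $\mathcal G$ of nonnegative functions on $X$ *generates* $f$ if, on $X$, the function $f$ is a nonnegative combination of members of $\mathcal G$. Functions given on a subset are extended by zero.

Let $r(X)$ be the least size of a family that generates all valid functions. As in Yannakakis [18], such a family gives the formulation

$$
\operatorname{conv}X=\Big\{\sum_{x\in X}\mu_xx:\ \sum_x\mu_x=1,\ \ \sum_x\mu_xg(x)\ge0\ \text{ for all }g\in\mathcal G\Big\},\tag{1.1}
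$$

where the $\mu_x$ are free in sign. Indeed, the right side contains $X$, and every valid function is nonnegative on it. We have

$$
\operatorname{xc}(\operatorname{conv}X)\le r(X)\le|X|,\qquad r(X\cup Y)\le r(X)+r(Y),\qquad r(X\times Y)\le r(X)+r(Y).\tag{1.2}
$$

For the union, restrict the family of $Y$ to $Y\setminus X$. For the product, write a valid function as a sum of valid functions of the two factors.

We use the following theorem of Pisier [11, Chapter 7]. *There is an absolute constant $c_0$ such that, for every convex body $D=-D$ in $\mathbb R^d$, linear coordinates can be chosen in which, for all $u\ge c_0$, both $D$ and its polar $D^\circ$ are covered by at most $\exp(c_0d/u)$ Euclidean balls of radius $u$.*

The first construction deals with functions that stay away from zero.

**Proposition 1.1:** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$ and $0<\varepsilon\le1$, and let $n$ be large in terms of $t$ and $\varepsilon$. For every finite $Z\subset\mathbb R^n$ there is a family of at most*
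$$2^{-\varepsilon^2n/t^{15}}|Z|+2^{n/t}$$
*functions that generates every affine $f$ with $\min_Zf\ge\varepsilon\operatorname{osc}(f,Z)$.*

**Proof:** We may assume that $Z$ affinely spans $\mathbb R^d$, where $1\le d\le n$. Apply Pisier's theorem to $D=\operatorname{conv}(Z-Z)$ with $u=t^2$. Put $s=\lceil n/u\rceil$ and let $\Lambda$ be the set of integer vectors of $\ell_1$-norm at most $s$. Then $|\Lambda|\le\binom{2n+s}{s}\le(9u)^s$.

Since $Z$ lies in a translate of $D$, it is covered by $\exp(c_0n/u)$ balls of radius $u$. If $x$ lies in the ball with centre $z$, round the coordinates of $\sqrt n(x-z)/u^2$ towards zero. The resulting integer vector has squared length at most $n/u^2$, so it belongs to $\Lambda$. Hence $Z$ splits into at most $\exp(c_0n/u)|\Lambda|$ pieces, each contained in a cube of half-side $u^2/\sqrt n$. Divide each piece into groups of $H=\lceil2^{\varepsilon^2n/t^{15}}\rceil$ points and at most one smaller group.

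The family consists of the indicators of the groups and the functions

$$g_y(x)=\langle y,x\rangle-\min\{\langle y,x'\rangle: x'\text{ in the group of }x\}.$$

Here $y=v_0+(u\sqrt n/s)\lambda$, where $v_0$ is the centre of a ball in the covering of $D^\circ$ and $\lambda\in\Lambda$. The size of the family is at most $|Z|/H+2\exp(c_0n/u)|\Lambda|$, which is within the stated bound if $t_0$ is large.

Nonnegative constants are generated by the indicators, so let $\operatorname{osc}(f,Z)=1$. The gradient of $f$ lies in $D^\circ$ and can be written $v_0+v$ with $\|v\|_1\le u\sqrt n$. We apply Maurey's sampling argument. The vector $v$ is the mean of a random vector with values in $\{0,\pm u\sqrt n\,e_1,\dots,\pm u\sqrt n\,e_d\}$. Let $\hat v$ be the average of $s$ independent copies of it. Then $g_{v_0+\hat v}$ belongs to the family.

The function $f-\mathbb E\,g_{v_0+\hat v}$ is constant on each group. If $z$ is the centre of the cube containing the group, this constant is

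$$\mathbb E\min_{x'}\big(f(x')+\langle\hat v-v,\,x'-z\rangle\big),\tag{1.3}$$

where $x'$ runs through the group. Each $\langle\hat v,x'-z\rangle$ is an average of $s$ independent variables of absolute value at most $u^3$. By Hoeffding's lemma and the usual bound for the maximum of $H$ subgaussian variables, (1.3) is at least

$$\varepsilon-u^3\sqrt{2(\ln H)/s}\ \ge\ \varepsilon-\varepsilon\sqrt{2/t}\ \ge\ 0 .$$

Thus $f$ is generated. ∎

The second construction allows $f$ to come close to zero on a small exceptional set, taken from a given list. The first term of its bound does not grow with the length of the list.

**Proposition 1.2:** *Let $t\ge t_0$ and $0<\varepsilon\le1$, let $n$ be large in terms of $t$ and $\varepsilon$, and let $b\ge1$ and $1\le M\le2^n$. Let $B\subseteq\{0,1\}^n$. Suppose that at most $M$ pairs $(E,\mathcal P)$ are given, where $E\subseteq B$, $|E|\le b$, and $\mathcal P$ is a partition of $B$ into at most $M$ cells. Then there is a family of at most*

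$$n^4b+M\,2^{-\varepsilon^2n/(4t^{15})}|B|+2M^2\,2^{n/t}\tag{1.4}$$

*functions that generates every valid $f$ for which some pair and some $w\ge0$ satisfy*

$$\operatorname{osc}(f,Q)\le w\ \text{ for all }Q\in\mathcal P,\qquad f\ge\varepsilon w\ \text{ on }B\setminus E.\tag{1.5}$$

**Proof:** Put $\zeta=\varepsilon/(8(n+1))$ and $J=\lceil9n/\zeta\rceil$. Take $J$ independent uniformly random colourings of $B$ with $\lceil b/\zeta\rceil$ colours. For given $E$ and $x\in B$, the probability that a colouring gives $x$ the colour of some point of $E\setminus\{x\}$ is at most $\zeta$. By Chernoff's bound, this happens in more than $2\zeta J$ colourings with probability at most $e^{-3n}$. There are at most $4^n$ choices of $(E,x)$, so we can fix colourings in which it happens at most $2\zeta J$ times for every choice. Put the indicators of all colour classes into the family. Their number is at most $n^4b$.

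Now fix a pair $(E,\mathcal P)$. Each $y\in E$ is the only point of $E$ in its class in at least $J/2$ colourings. Let $h_y$ be the average, over those colourings, of the indicator of the class of $y$. For a function $\varphi$ on $E$ define $\Gamma\varphi$ by

$$\sum_{y\in E}\varphi(y)h_y=\varphi+\Gamma\varphi .\tag{1.6}$$

The map $\Gamma$ is linear and preserves nonnegativity, and $\Gamma\varphi$ vanishes on $E$. At a point outside $E$, at most $2\zeta J$ colourings contribute to $\Gamma1_E$, each at most $2/J$. Consequently $(n+1)\Gamma1_E\le\varepsilon/2$.

Let $f$ be valid and satisfy (1.5). On each nonempty set $Q\cap E$ write $f=f_1+f_0$, where $f_1$ is the minimum of $f$ on that set. Then $f_1\ge0$ and $0\le f_0\le w$. On $B$ we have the identity

$$
\begin{aligned}
f={}&f_1+(f_0+\Gamma f_0)+\Gamma\big((n+1)w1_E-f_0\big)\\
&+w\Big(\frac\varepsilon2\,1_{B\setminus E}-(n+1)\Gamma1_E\Big)+\Big(f-\frac{\varepsilon w}2\Big)1_{B\setminus E}.
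\end{aligned}\tag{1.7}
$$

The first term is generated by the indicators $1_{Q\cap E}$. The second is generated by the colour classes, by (1.6). The fourth is a multiple of one nonnegative function that depends only on the pair.

For the third term, choose in $Q\cap E$ the vertices $v_0,\dots,v_d$ of a simplex of maximum volume in the affine hull of that set. The barycentric coordinates $\lambda_i$ satisfy $|\lambda_i|\le1$ on $Q\cap E$, and on that set

$$(n+1)w-f_0=\sum_if_0(v_i)(1-\lambda_i)+\Big((n+1)w-\sum_if_0(v_i)\Big).$$

So the third term is generated by the functions $\Gamma((1-\lambda_i)1_{Q\cap E})$ and $\Gamma1_{Q\cap E}$.

For the fifth term, apply Proposition 1.1 with $\varepsilon/2$ to each nonempty $Q\setminus E$. Apart from the colour classes, one pair thus needs at most

$$(n+4)M+2^{-\varepsilon^2n/(4t^{15})}|B|+M2^{n/t}$$

functions, none of which depends on $f$. Summing over the pairs gives (1.4). ∎

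## 2. PROPERTIES OF VALID FUNCTIONS FOR ZERO-ONE POLYTOPES

Fix $0<\rho\le1/2$ and put

$$t=\lceil\max\{t_0,8/\rho\}\rceil,\qquad T=t^{16},\qquad\alpha=T^{-310},\qquad\beta=T^{-13}.\tag{2.1}$$

We enlarge the absolute constant $t_0$ whenever an inequality requires $T$ to be large. Throughout this section $n$ is large in terms of $T$.

For $X\subseteq\{0,1\}^n$ let $pX$ be the set of sums of $p$ points of $X$, repetitions allowed, with $0X=\{0\}$. Then

$$|pX|\le(p+1)^n.\tag{2.2}$$

For $s=x_1+\dots+x_p\in pX$ and affine $f$, put $f[s]=\sum_if(x_i)$. For given $p$ this does not depend on the representation of $s$.

Let $I=\{i2^a:0\le i<T^4,\ 0\le a\le T\}$. Call a nonempty set $X$ *regular* if

$$\frac{|pX|}{|pY|}\le\Big(\frac{|X|}{|Y|}\Big)^{T^7}\qquad\text{for all }p\in I\text{ and all nonempty }Y\subseteq X.\tag{2.3}$$

We obtain regular sets by an extremal choice of the kind used by Petridis [10].

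**Proposition 2.1:** *Every nonempty $X_0\subseteq\{0,1\}^n$ has a regular subset with at least $2^{-4n/T}|X_0|$ points.*

**Proof:** Put $\Psi(Y)=\prod_{p\in I}|pY|$. Since $|I|\le2T^5$ and $p+1\le2^{2T}$ for $p\in I$, we have $1\le\Psi(Y)\le2^{4T^6n}$. Let $X$ maximize $|Y|^{T^7}/\Psi(Y)$ over the nonempty subsets $Y$ of $X_0$. Comparison with $X_0$ gives the bound on $|X|$. Comparison with $Y\subseteq X$ gives (2.3), because $|pX|/|pY|\le\Psi(X)/\Psi(Y)$. ∎

In Propositions 2.2–2.4, $X$ is a regular set with $|X|\ge2^{4n/t}$, and "valid" refers to $X$. For valid $f$ and $\gamma>0$, let $q(f,\gamma)$ be the $\lceil2^{-\gamma n}|X|\rceil$-th smallest value of $f$ on $X$, counted with multiplicity. At least $2^{-\gamma n}|X|$ points have $f\le q(f,\gamma)$, and fewer than $2^{-\gamma n}|X|$ have $f<q(f,\gamma)$.

If $p$ nonnegative numbers have average less than $q/2$, more than half of them are less than $q$. For independent uniform points $x_1,\dots,x_p$ of $X$ we therefore have

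$$\Pr\Big[\sum_{i=1}^pf(x_i)<\frac p2\,q(f,\gamma)\Big]\le2^p\,2^{-\gamma np/2}.\tag{2.4}$$

A *grid* consists of partitions of the sets $2^aX$, $a=0,\dots,T$, each into at most $2^{3n/T^3}$ cells. It *fits $f$ with width $w$* if $|f[s]-f[s']|\le2^aw$ whenever $s$ and $s'$ lie in one cell of $2^aX$.

**Proposition 2.2:** *Let $0<\gamma\le T^{-11}$. There is a list of at most $n^32^{T^{11}\gamma n}$ grids such that every valid $f$ is fitted by one of them with width $2T^{15}q(f,\gamma)$.*

**Proof:** Call $Y\subseteq X$ *large* if $|Y|\ge2^{-n/T^{10}}|X|$. We first associate a grid with each large $Y$, using Ruzsa's covering argument [14].

Let $j=2^a$ with $a\le T$. By (2.2), the product of the ratios $|(i+1)jX|/|ijX|$ over $0\le i<T^4$ is at most $2^{2Tn}$. So some $p=ij\in I$ satisfies $|(p+j)X|\le2^{2n/T^3}|pX|$. By (2.3),

$$|(p+j)X|\le2^{3n/T^3}|pY|.$$

Choose a maximal set of points $z\in jX$ for which the sets $z+pY$ are disjoint. These sets lie in $(p+j)X$, so there are at most $2^{3n/T^3}$ of them. By maximality every point of $jX$ lies in $z+pY-pY$ for a chosen $z$. Assigning it to one such $z$ partitions $jX$. On a cell, $f[\cdot]$ varies by at most $2p\operatorname{osc}(f,Y)$. The resulting grid fits every affine $f$ with width $2T^4\operatorname{osc}(f,Y)$.

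It remains to find a short list of large sets. Put $h=T^{11}$, and for $s\in hX$ let

$$Y_s=\{x\in X: s-x\in(h-1)X\}.$$

Every valid $f$ satisfies $0\le f\le f[s]$ on $Y_s$. At most $|Y_s|^h$ tuples of $X^h$ have sum $s$. Hence the sum $s$ of a random tuple fails to have a large $Y_s$ with probability at most

$$(h+1)^n2^{-Tn}\le\tfrac12\,2^{-h\gamma n}.$$

The tuple lies entirely in $A_f=\{x\in X:f(x)\le q(f,\gamma)\}$ with probability at least $2^{-h\gamma n}$. So with probability at least $\frac122^{-h\gamma n}$ it lies in $A_f$ and has a large $Y_s$. In that case $\operatorname{osc}(f,Y_s)\le h\,q(f,\gamma)$.

Draw $\lfloor n^32^{h\gamma n}\rfloor$ independent tuples. For a given set $A_f$, none of them succeeds with probability at most $\exp(-n^3/4)$. There are at most $2^{n^2}$ sets $A_f$, since this bounds the number of threshold functions [8]. Some draw therefore succeeds for all $f$, and the grids of its large sets $Y_s$ form the list. ∎

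Call a valid $f$ *flat* if $q(f,\alpha)\le T^{17}q(f,\beta)$, and *steep* otherwise. For flat functions we apply Proposition 1.2 to small blocks of $X$. For steep functions we apply it to all of $X$.

**Proposition 2.3:** *The flat functions are generated by a family of size at most $2^{-n/T^{294}}|X|$.*

**Proof:** Put $\kappa=T^{14}$. Call a tuple of $X^\kappa$ *critical* if some valid $f$ is less than $q(f,\beta)/2$ at all its entries. For each sum of a critical tuple, fix one such $f$. All tuples with that sum then belong to the event in (2.4), taken with $p=\kappa$ and $\gamma=\beta$. By (2.2), and since $\beta\kappa=T$, the proportion of critical tuples is at most

$$(\kappa+1)^n2^\kappa2^{-\beta n\kappa/2}\le2^{-\beta n\kappa/4}.\tag{2.5}$$

Fix a grid from Proposition 2.2 with $\gamma=\alpha$; we use only its partition of $X$. Put

$$H=\lceil2^{\beta n/16}\rceil,\qquad L=\lceil2^{n/T^{292}}\rceil .$$

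Divide the cells into groups of exactly $H$ points. This leaves over at most $H2^{3n/T^3}\le2^{-\beta n/16}|X|$ points.

A *block* is a union of $L$ groups such that no critical tuple has its entries in $\kappa$ different ones among them. Suppose that the groups not yet assigned to blocks contain at least $2^{-\beta n/16}|X|$ points. Their number $G$ is then at least $\frac122^{-\beta n/8}|X|$, which exceeds $L$. Choose $L$ of them at random. By (2.5), the expected number of critical tuples with entries in $\kappa$ different chosen groups is at most

$$\big(2^{-\beta n/4}|X|L/G\big)^\kappa\le\big(2L\,2^{-\beta n/8}\big)^\kappa<1.$$

So another block can be formed. Thus $X$ splits into blocks and a remainder of at most $2\cdot2^{-\beta n/16}|X|$ points. On the remainder we use the indicators of single points.

Let $f$ be flat and fitted by the grid with width $w=2T^{15}q(f,\alpha)$. Then $T^{-33}w\le q(f,\beta)/2$. In any block $B$, fewer than $\kappa$ groups contain a point with $f<q(f,\beta)/2$. Hence (1.5) holds on $B$ with $\varepsilon=T^{-33}$, where $\mathcal P$ is the partition into groups and $E$ is some union of $\kappa$ groups.

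Apply Proposition 1.2 to all these pairs, with $T^{14}$ in place of $t$, with $b=\kappa H$, and with $M=L^\kappa\le2^{2n/T^{278}}$. The bound (1.4), divided by $|B|=LH$, is at most

$$\frac{n^4\kappa}L+M\,2^{-n/(4T^{276})}+\frac{2M^22^{n/T^{14}}}{H}\ \le\ 2^{-n/T^{293}}.$$

One grid therefore needs at most $2\cdot2^{-n/T^{293}}|X|$ functions. There are at most $n^32^{n/T^{299}}$ grids, and the bound follows. ∎

For a steep function we must place all points where it is small in one of a few small sets. We use a fingerprint argument of the type known from hypergraph containers [1], [15]. The fingerprint is kept short by merging and rounding partial sums, in the manner of Bentley and Saxe [2].

**Proposition 2.4:** *The steep functions are generated by a family of size at most $2^{-\alpha n/5}|X|$.*

**Proof:** Put $\ell=2^T$ and $\eta=2^{-\alpha n}$. Fix a grid from Proposition 2.2 with $\gamma=\beta$, and choose a representative in each of its cells. To *round* a point of $2^aX$ is to replace it by the representative of its cell.

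The following procedure reads a sequence $x_1,\dots,x_\ell$ of points of $X$. Each new point is rounded and stored at level $0$. Whenever two points are stored at one level $a$, they are removed, and their sum is rounded in $2^{a+1}X$ and stored at level $a+1$.

A *state* consists of the number $j$ of points read and the points stored when no further merging is possible. At most one point is stored at each level, so the number of states is at most

$$(\ell+1)\,2^{3(T+1)n/T^3}\le2^{4n/T^2}.$$

The final state is a single point $z\in\ell X$. There are $\ell/2^a$ roundings at level $a$. So if the grid fits $f$ with width $w$, then

$$\Big|f[z]-\sum_{i=1}^\ell f(x_i)\Big|\le(T+1)\ell w.\tag{2.6}$$

Call a final state *rare* if a uniformly random sequence leads to it with probability at most $2^\ell\eta^{\ell/2}$. For a state $\sigma$, let $\Phi(\sigma)$ be the probability that a uniformly random continuation ends in a rare state. Call a state $\sigma$ at time $j$ *light* if

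$$\Phi(\sigma)<\eta^{(\ell-j)/4}.$$

The initial state is light. Indeed, by (2.2) its value of $\Phi$ is at most $(\ell+1)^n2^\ell\eta^{\ell/2}$, and $\alpha\ell/4>T+2$.

Let $\sigma x$ denote the state reached from $\sigma$ by reading $x$. For each light state $\sigma$ at a time $j<\ell$ define

$$E_\sigma=\{x\in X:\sigma x\text{ is not light}\}.$$

Since $\Phi(\sigma)$ is the average of $\Phi(\sigma x)$ over $x\in X$, Markov's inequality gives

$$|E_\sigma|\le\eta^{1/4}|X|.\tag{2.7}$$

These sets depend on the grid but not on $f$.

Now let $f$ be steep and fitted by the grid with width $w=2T^{15}q(f,\beta)$. Put $A=\{x\in X:f(x)\le w\}$. We claim that $A$ is contained in some $E_\sigma$.

By (2.6), a sequence of $\ell$ points of $A$ ends in a state $z$ with $f[z]\le(T+2)\ell w$. By (2.6) again and by steepness, every sequence of points of $X$ that ends in this $z$ satisfies

$$\sum_if(x_i)\le(2T+3)\ell w<\frac\ell2\,q(f,\alpha).$$

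By (2.4), $z$ is rare. Thus $\Phi(z)=1$, and $z$ is not light.

Take a longest sequence of points of $A$, possibly empty, that leads to a light state $\sigma$. By the preceding paragraph its length is less than $\ell$. By maximality $\sigma x$ is not light for any $x\in A$. Hence $A\subseteq E_\sigma$, as claimed.

It follows that (1.5) holds with $B=X$, $\varepsilon=1$, $E=E_\sigma$, and $\mathcal P$ the grid's partition of $X$. There are at most $n^32^{n/T^2}$ grids, so at most $M=2^{6n/T^2}$ pairs occur in all. By (2.7), Proposition 1.2 gives a family of size at most

$$n^42^{-\alpha n/4}|X|+M\,2^{-n/(4t^{15})}|X|+2M^22^{n/t}.$$

As $T=t^{16}$ and $|X|\ge2^{4n/t}$, each of the last two terms is at most $2^{-n/T}|X|$. The bound follows. ∎

**Proof of Theorem B:** By Propositions 2.3 and 2.4, every regular set $X$ with $|X|\ge2^{4n/t}$ satisfies $r(X)\le2^{-\alpha n/6}|X|$.

Let $X_0\subseteq\{0,1\}^n$ be arbitrary. As long as more than $2^{\rho n}\ge2^{8n/t}$ of its points remain, Proposition 2.1 lets us remove a regular subset with at least $2^{4n/t}$ points. By (1.2),

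$$r(X_0)\le2^{-\alpha n/6}|X_0|+2^{\rho n}.$$

By (2.1) and $\rho\le1/2$, there is an absolute constant $c\ge1$ with $\alpha/6\ge\rho^c$. Therefore

$$r(X_0)\le2^{-\rho^cn}|X_0|+2^{\rho n},\tag{2.8}$$

and the theorem follows from (1.2). ∎

## 3. THE KNAPSACK POLYTOPE

A knapsack polytope can have far more than $\sqrt N$ vertices. We therefore extend (2.8) from lists of points to lists of Cartesian products.

**Proposition 3.1:** *There is an absolute constant $c'$ with the following property. Let $0<\rho\le1/2$ and let $n$ be large in terms of $\rho$. If $X\subseteq\{0,1\}^n$ is a union of nonempty products $U_\sigma\times V_\sigma$, and $W=\sum_\sigma(|U_\sigma|+|V_\sigma|)$, then*
$$r(X)\le2^{-\rho^{c'}n}W+2^{\rho n}.$$

**Proof:** Put $\theta=\rho^c/4$, with $c$ as in (2.8). Consider first the products in which both factors have at most $2^{2\theta n}$ points. Their union has at most $2^{2\theta n}W$ points. By (2.8) it needs at most $2^{-2\theta n}W+2^{\rho n}$ functions.

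There are at most $2^{-2\theta n}W$ other products. Pad each of their factors with zero coordinates and apply (2.8) to it, with $\theta$ in place of $\rho$. By (1.2), these products together need at most

$$2^{-\theta^cn}W+2\cdot2^{\theta n}\cdot2^{-2\theta n}W$$

functions. Hence $r(X)\le4\cdot2^{-\theta^cn}W+2^{\rho n}$. Since $\theta\ge\rho^{c+2}$, we may take $c'=c(c+2)+1$. ∎

**Proof of Theorem A:** We may assume that $n$ is large in terms of $m$. Note that $2^{n/m}\le N\le2^n$.

Take the sets $K_1,K_2,\dots$ in order until the product $N_1$ of the numbers $|K_i|+1$ first reaches $\sqrt N$. Write $x=(x',x'')$, where $x'$ consists of the variables in the sets taken, and split the coefficient vector as $(a',a'')$ accordingly. The special ordered sets allow $N_1\le(m+1)\sqrt N$ vectors $x'$ and at most $\sqrt N$ vectors $x''$.

Sort all these vectors into one list, using the key $a'x'$ for $x'$ and the key $a_0-a''x''$ for $x''$. In a tie the vectors $x'$ come first. Label the positions in increasing order by binary strings of a common length, at most $n+1$. Then $(x',x'')$ solves (KS) exactly when the label of $x'$ is smaller than that of $x''$.

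For a binary string $\sigma$, let $U_\sigma$ be the set of $x'$ whose label begins with $\sigma0$, and let $V_\sigma$ be the set of $x''$ whose label begins with $\sigma1$. The solution set is the union of the products $U_\sigma\times V_\sigma$. Each vector belongs to at most $n+1$ factors, so

$$W\le(n+1)(m+2)\sqrt N.$$

Apply Proposition 3.1 with $\rho=1/(4m)$. Since $2^{\rho n}\le N^{1/4}$, we obtain

$$\operatorname{xc}(P)\le(n+1)(m+2)\,N^{1/2-\rho^{c'}}+N^{1/4}.$$

Finally $n\le m\log N$, so the right side is $O(N^{1/2-\delta})$ with $\delta=(2m)^{-2c'-1}$. ∎

The same proof applies to $d$ knapsack inequalities together with any number of linear equations or congruences. Take the common refinement of the $d$ families of products, and subdivide it according to the contribution of $x'$ to the equations and congruences. Each vector then belongs to at most $(n+1)^d$ factors. So for fixed $m$ and $d=o(n/\log n)$ the exponent remains below $1/2$. In particular, the convex hull of any binary linear code of length $n$ has extension complexity $O(2^{(1/2-\delta)n})$.

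We have not tried to optimize the constants. By [9] and Theorem A, the worst-case extension complexity of the ordinary knapsack polytope lies, for large $n$, between $2^{c_1n}$ and $2^{c_2n}$ with $0<c_1\le c_2<1/2$. The exact exponent remains open.
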